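# THE MODEL SIZE OF LIPSCHITZ CONTINUOUS VARIABLE SELECTION UNDER THE SPARSE RIESZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the sparse eigenvalues of a standardized design lie in $[c_*,c^*]$. For a mean that is close to $s$-sparse, the LASSO and the MC+ select $O(sc^*/c_*)$ variables, while subset selection needs only $s$. We ask how much of this excess is the price of continuity. We consider all estimators, possibly randomized and with no computational restriction, whose fitted values are Lipschitz in the response and whose prediction risk has the rate of subset selection. For small $c_*$, $c^*\ge 60$, $s$ large in terms of $c^*/c_*$ and eigenvalue bounds up to a rank of order $sc^*/c_*$, we prove that the smallest expected model size that can be guaranteed over these designs is of the order $s(\log c^*)/c_*$. The upper and lower bounds match up to a constant when $c^*$ exceeds any fixed positive power of $1/c_*$, and up to $\log^3(1/c_*)$ in general. The upper bound comes from drawing the threshold levels at random. The lower bound holds for full rank designs, requires no complexity assumption and remains valid for exactly sparse means.

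**1. Introduction.** Consider a response vector
$$
y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad \sigma>0, \tag{1.1}
$$
and a deterministic design $X=(x_1,\dots,x_p)$. We standardize the columns to $\|x_j\|=1$ and write $\Sigma=X'X$. A variable selector is an estimator $\widehat\beta$ with fitted values $X\widehat\beta$ and selected model $\widehat A=\{j:\widehat\beta_j\ne0\}$.

Subset selection yields small models and predicts well for every design, but its fit jumps with the data [Breiman (1996)]. Fan and Li (2001) therefore asked for selectors that are sparse, nearly unbiased and continuous. Zhang (2010) pursued these aims with the minimax concave penalty (MCP) and the resulting MC+ estimator. His analysis rests on the sparse Riesz condition (SRC)
$$
c_*\|b\|^2\le\|Xb\|^2\le c^*\|b\|^2\qquad\text{whenever }\|b\|_0\le d^*. \tag{1.2}
$$
Throughout, $\kappa=c^*/c_*$. A central step of that analysis, his Theorem 6, bounds the number of false positives by about $\kappa s$ for a target model of size $s$. It extends a bound of Zhang and Huang (2008) for the LASSO. We ask whether the factor $\kappa$ belongs to these two penalties or must be paid by any continuous method.

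Let $\mathcal C_s=\{Xb:\|b\|_0\le s\}$ with $1\le s\le p$. As in Zhang (2010), we allow an approximation error $\theta\ge0$, and we define
$$
\Theta_{s,\theta}=\{\mu:\operatorname{dist}(\mu,\mathcal C_s)\le\theta\},\qquad r^2=\theta^2+\sigma^2s\log(ep/s). \tag{1.3}
$$
An estimator may use a random seed independent of $y$. We call it *$L$-stable* if $y\mapsto X\widehat\beta$ is $L$-Lipschitz on $\mathbb R^n$ for every value of the seed. Least squares with any convex penalty is $1$-stable. We measure accuracy and size by the factors $R$ and $K$ in
$$
\sup_{\mu\in\Theta_{s,\theta}}E\|X\widehat\beta-\mu\|^2\le Rr^2, \tag{1.4}
$$
$$
\sup_{\mu\in\Theta_{s,\theta}}E|\widehat A|\le Ks. \tag{1.5}
$$
By the usual least squares argument [e.g., Raskutti, Wainwright and Yu (2011)], the best subset of size $s$ has $K=1$ and an absolute constant $R$ for every design.

Condition number factors have mostly been studied as a cost of computation. Greedy methods, which are discontinuous, inflate the model size by $1/c_*$ times a logarithm of the required accuracy [Natarajan (1995) and Shalev-Shwartz, Srebro and Zhang (2010)]. Axiotis and Sviridenko (2021) obtained the factor $O(\kappa)$ in polynomial time and conjectured that its exponent cannot be lowered. Lin, Mirrokni and Woodruff (2026) proved the conjecture under a small-set expansion hypothesis. Under another complexity assumption, Zhang, Wainwright and Jordan (2014) showed that polynomial time estimators with $s$-sparse output lose a restricted eigenvalue factor in prediction. These hardness results say nothing about stable estimators of unlimited computational cost.

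Stability under the replacement of one observation has been set against sparsity by Xu, Caramanis and Mannor (2012), using redundant features, and against estimation accuracy by Chakraborty, Luo and Barber (2026). Bellec and Zhang (2021) used Stein's formula to study the size of the LASSO model.

In this paper we show that, for bounded $L$ and $R$, small $c_*$, $c^*\ge60$, and large enough $s$ and $d^*$, the best factor $K$ under the SRC is $(\log c^*)/c_*$ up to at most $\log^3(1/c_*)$. The two constants in $c^*/c_*$ thus play different roles. The denominator is forced on every stable and accurate selector, up to logarithms. The numerator can be reduced to its logarithm, and that logarithm is needed.

**2. An outline of the main results.**

2.1. *The optimal size factor.* Given $\{s,c_*,c^*,L,R\}$, let $K_{\rm opt}$ be the infimum of all $K$ with the following property. For every design with $p\ge s$ satisfying (1.2) with $d^*\ge350\kappa s$, and for all $\sigma>0$ and $\theta\ge0$, some $L$-stable estimator satisfies (1.4) and (1.5). The estimator may depend on all these quantities. The rank $d^*$ is of the same order as in Zhang (2010), and it is allowed to exceed $p$. Define
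$$
\ell=\frac{\log\kappa}{\log c^*}=1+\frac{\log(1/c_*)}{\log c^*}. \tag{2.1}
$$

THEOREM 1. *There is an absolute constant $C$ with the following property. For $L\ge2$ and $R\ge C$ there exists $c=c(L,R)>0$ such that*
$$
\frac{c}{\ell^{3}}\cdot\frac{\log c^*}{c_*}\ \le\ K_{\rm opt}\ \le\ C\,\frac{\log c^*}{c_*} \tag{2.2}
$$
*whenever $0<c_*\le c$, $c^*\ge60$ and $s\ge\exp(C\log^2\kappa)$. The same bounds hold if $K_{\rm opt}$ is defined with $\theta=0$ only.*

If $c^*\ge c_*^{-a}$ for a fixed $a>0$, then $\ell\le1+1/a$, and (2.2) determines $K_{\rm opt}$ up to a constant factor. If $c^*=60$, the lower bound is of the order $\kappa/\log^3\kappa$. Hence no stable estimator with the accuracy (1.4) can improve the exponent of the condition number.

2.2. *Some heuristics.* A large $c^*$ allows many correlated variables to reach a common threshold together and enter with tiny coefficients. Random thresholds break such near ties. The number of false positives is then governed by the $\ell_1$ norm of their coefficients, which is of the order $\lambda s/c_*$ at penalty level $\lambda$.

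For the lower bound we build a design and a subspace of dimension $D$, with $D$ comparable to $s\log c^*$ up to logarithmic factors in $\ell$. Every point of a cube in this subspace is close to an $s$-sparse fit. However, the span of any fixed set $T$ of variables captures only about $c_*|T|$ dimensions of the subspace. Subset selection follows the mean through the cube by jumping between models. A Lipschitz fit can move only within the span of the variables it currently uses, so it needs about $D/c_*$ of them.

2.3. *Organization of the paper.* Section 3 studies random thresholds. Section 4 states the lower bound and describes the design. Section 5 discusses what remains open. All proofs are in the Appendix. We write $P_T$ for the orthogonal projection onto the span of $\{x_j,j\in T\}$, $\|\cdot\|_F$ for the Frobenius norm and $c_{\min}$ for the smallest eigenvalue.

**3. Penalized selection with random thresholds.**

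3.1. *An upper bound for the false positives.* Let $\rho(t;\lambda)=\int_0^t(\lambda-x/\gamma)_+\,dx$ be the MCP, with the $\ell_1$ penalty at $\gamma=\infty$. Given $\lambda>0$, draw i.i.d. variables $\omega_j\in[1,2]$ with
$$
P\{\omega_j\le x\}=(2c^*)^{x-2},\qquad 1\le x\le2, \tag{3.1}
$$
and set $\lambda_j=\lambda\omega_j$. Let
$$
\widehat\beta\in\arg\min_b\Big\{\frac12\|y-Xb\|^2+\sum_{j=1}^p\rho(|b_j|;\lambda_j)\Big\},\qquad \frac1\gamma\le\frac{c_{\min}(\Sigma)}2. \tag{3.2}
$$
The restriction on $\gamma$ makes (3.2) a convex program. For $p>n$ it forces $\gamma=\infty$, and (3.2) is a weighted LASSO. Random penalty weights were introduced for a different purpose in the randomized LASSO of Meinshausen and Bühlmann (2010). The exponential form of (3.1) is in the spirit of the random shifts of Miller, Peng and Xu (2013).

THEOREM 2. *Suppose (1.2) holds with $d^*\ge350\kappa s$, and let $\widehat\beta$ be as in (3.2).*

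(i) *The estimator is $2$-stable, and it is $1$-stable if $\gamma=\infty$.*

(ii) *Let $\tau=\lambda\sqrt{s/c_*}$. Suppose $y=X\beta+w+\varepsilon$ for fixed vectors with $\|\beta\|_0\le s$, $\|w\|\le\tau$ and $\|X'\varepsilon\|_\infty\le\lambda/4$. Then $\|X(\widehat\beta-\beta)\|\le13\tau$ for every $\omega$, and*
$$
E_\omega\,\#\{j:\widehat\beta_j\ne0=\beta_j\}\le\{350+44\log(2c^*)\}\,\frac{s}{c_*}. \tag{3.3}
$$

(iii) *Let $\gamma<\infty$ and let $\widehat\beta^o$ be the least squares estimator in a model $S$. If $\min_{j\in S}|\widehat\beta^o_j|\ge2\gamma\lambda$ and $\|X'(y-X\widehat\beta^o)\|_\infty\le\lambda$, then $\widehat\beta=\widehat\beta^o$ for every $\omega$.*

Under (1.1), the condition on $\varepsilon$ in (ii) fails with probability at most $2p\exp\{-\lambda^2/(32\sigma^2)\}$. Part (iii) shows that for full rank designs the randomization preserves the oracle property of the MC+.

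REMARK 1. The bound (3.3) fails for a common threshold. Take $\Sigma=(I+\mathbf 1\mathbf 1')/2$, so that $c_*=1/2$ and $c^*=(p+1)/2$. Let $s=1$, $\beta=0$, $\varepsilon=0$ and $w=\tau X\mathbf 1/\|X\mathbf 1\|$. Then $x_j'y>\lambda$ for all $j$, and by symmetry the LASSO selects all $p$ variables. With the thresholds (3.1), it selects $O(\log p)$ variables on average.

3.2. *Attaining the rate of subset selection.* With $\lambda\asymp\sigma\sqrt{\log p}$, the squared error bound in Theorem 2 exceeds the rate of subset selection by a factor of $1/c_*$ or more. We remove this factor by first denoising the response.

PROPOSITION 1. *For every design, $s\le p$ and $\sigma>0$, there is a $2$-Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ with the following property. If $\mu_0\in\mathcal C_s$ and $\|\mu-\mu_0\|\le\theta$, then under (1.1)*
$$
E\|F(y)-\mu_0\|^2\le C_1^2r^2,\qquad P\{\|F(y)-\mu_0\|>C_1r\}\le1/p,
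$$
*where $C_1$ is an absolute constant.*

The upper bound in Theorem 1 is attained by applying (3.2) to $F(y)$ with $\gamma=\infty$ and $\tau=C_1r$. We do not claim that $F$ can be computed efficiently.

**4. A lower bound for general stable selectors.**

4.1. *Size, risk and stability.* The next theorem makes the dependence on $R$ and $L$ explicit. With $\ell$ as in (2.1), let
$$
M=RL^2\ell^2\log^2(eRL\ell).
$$

THEOREM 3. *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $R,L\ge1$, $c^*\ge60$, $0<c_*\le1$, $c_*M\le c_0$ and $s\ge\exp(C_0\log^2\kappa)$. Then there is a $p\times p$ correlation matrix $\Sigma$, with $s\le p\le\kappa^{C_0}s$ and all eigenvalues in $[c_*,c^*]$, that has the following property. For every design with $X'X=\Sigma$ and all $\sigma>0$ and $\theta\ge0$, every $L$-stable estimator satisfying (1.4) has*
$$
\sup_{\mu\in\Theta_{s,\theta}}E|\widehat A|\ \ge\ \frac{c_0}{ML^2}\cdot\frac{s\log c^*}{c_*}. \tag{4.1}
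$$

The design satisfies the SRC at every rank, so the bound is not caused by a lack of identifiability. The means used in the proof all lie in the column space of $X$. Two consequences describe what happens if one insists on smaller models.

COROLLARY 1. *Fix $L,K\ge1$. There is $c=c(L,K)>0$ such that, for all sufficiently small $c_*$, $c^*=60$ and $s\ge\exp(C_0\log^2\kappa)$, each of the following holds for some design whose Gram matrix has all eigenvalues in $[c_*,60]$.*

(i) *Every nonrandomized $L$-stable estimator that never selects more than $cs/\{c_*\log^3(1/c_*)\}$ variables has unbounded bias, in the sense that $\sup_{\mu\in\mathcal C_s}\|X\widehat\beta(\mu)-\mu\|=\infty$.*

(ii) *Every $L$-stable estimator satisfying (1.5) with $\theta=0$ has maximum risk over $\mathcal C_s$ at least $c\sigma^2s\log(ep/s)/\{c_*\log^4(1/c_*)\}$.*

Parts (i) and (ii) parallel the computational barriers of Lin, Mirrokni and Woodruff (2026) and Zhang, Wainwright and Jordan (2014), respectively. Stability takes the place of polynomial time, and no unproved hypothesis is involved.

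4.2. *Degrees of freedom in a subspace.* The first ingredient turns two geometric properties of a design into a bound on the model size. It uses the formula of Stein (1981) and the squared cosine prior familiar from the van Trees inequality [Gill and Levit (1995)].

PROPOSITION 2. *Let $X_0=(X_1',X_2')'$ have $p\ge s$ nonzero columns, and let $D$ be the number of rows of $X_1$. Suppose that for some $\delta,\alpha_0>0$:*

(a) *for every $u\in[-1,1]^D$ there is a vector $b$ with $\|b\|_0\le s$ and $\|X_1b-u\|^2+\|X_2b\|^2\le\delta^2D$;*

(b) *for every $T$ with $|T|\le D/\alpha_0$ there is a matrix $\Psi_T$ such that $\|\Psi_T\|_F^2\le\alpha_0|T|$ and $X_1b=\Psi_TX_2b$ for all $b$ supported in $T$.*

*Let $\Sigma$ be the Gram matrix of the standardized columns of $X_0$. Let $R,L\ge1$ and suppose*
$$
\delta^2\le\frac{\nu}{12800\,RL^2},\qquad \nu=\min\Big\{1,\frac{D}{s\log(ep/s)}\Big\}. \tag{4.2}
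$$
*Then for every design with $X'X=\Sigma$, every $L$-stable estimator satisfying (1.4) has*
$$
\sup_{\mu\in\Theta_{s,\theta}}E|\widehat A|\ge \frac{D}{16\alpha_0L^2}.
$$

4.3. *A sparse matrix with many cancellations.* Condition (a) needs many sparse vectors that $X_2$ nearly annihilates. Condition (b) needs $X_2$ to be invertible in an average sense on every small set of columns. The next proposition supplies both.

PROPOSITION 3. *There are absolute constants $N_0$ and $C_2$ such that the following holds for $N=2^m\ge N_0$ and all integers $t\ge\exp(C_2m^2)$. There is a matrix $B$ with $N^9t$ rows and at most $N^{63}t$ columns, each column being assigned a source in $\{1,\dots,t\}$ and a type in $\{1,\dots,N\}$, with three properties.*

(i) *Each column has exactly $12$ nonzero entries, all equal to $\pm1$. Each row has at most $N^{121}$ nonzero entries.*

(ii) *For every sequence of types $z_1,\dots,z_t$, one can choose a column of source $i$ and type $z_i$ for all but at most $2t/N$ sources $i$ in the following way. Each row meets at most two chosen columns, and the indicator $b$ of the chosen columns satisfies $\|Bb\|^2\le50t/N$.*

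(iii) *Let $Y$ be any matrix with columns indexed as those of $B$ and of norm at most $1$, such that columns with different sources are orthogonal. For every set $U$ of at most $Nt$ columns there are matrices $\Lambda$ and $\Xi$, with columns of norm at most $1$ and $N^{-1/2}$ respectively, such that $Yb=\Lambda Bb+\Xi b$ for all $b$ supported in $U$.*

That a sparse random system can contain many cancelling sets of equations while it still expands is a theme of Feige, Kim and Ofek (2006). Our proof of (ii) is a walk on sets of rows, as in the Kikuchi graphs of Guruswami, Kothari and Manohar (2022). Our proof of (iii) starts from a matching of rows to columns, as do the dual witnesses of Feldman et al. (2007). Their argument needs each column to own more than half of its rows. The cancellations in (ii) leave no room for this, and we use large girth instead.

4.4. *The design.* Let $\zeta>0$, with $1/\zeta$ an integer, be a mesh size to be fixed in the proof. Let $N$ be the power of two in $[\kappa^2,2\kappa^2)$, and put
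$$
q=\Big\lfloor\frac{c^*}{30}\Big\rfloor,\quad h=\Big\lceil\frac{121\log N}{\log q}\Big\rceil,\quad t=\Big\lfloor\frac s{16h}\Big\rfloor,\quad \eta=14c_*,\quad \alpha=\frac{\eta h}{\zeta^2}. \tag{4.3}
$$
The hypotheses of Theorem 3 will ensure that $\alpha\le1$. Let $d\ge1$ be the largest integer with $(6/\zeta)^{d-1}\le q/\alpha$, and let $D=td$.

Let $\mathcal G=\zeta\mathbb Z\cap[-1,1]$. A *direction* is a vector $\phi\in\mathcal G^d$ with at least one coordinate equal to $1$. The number of directions is at most $d(3/\zeta)^{d-1}\le q/\alpha$. Every point of $[-1,1]^d$ is within $\zeta$, in each coordinate, of a product $\xi\phi$ with $\xi\in\mathcal G$. The number of pairs $(\xi,\phi)$ is at most $3q/(\alpha\zeta)\le N$. We take $B$ from Proposition 3 and map its $N$ types onto these pairs.

Define a matrix $Z$ with rows indexed by the pairs $(i,\phi)$ and columns indexed as those of $B$. A column of source $i$ and type $(\xi,\phi)$ has the entry $\xi$ in row $(i,\phi)$ and zeros elsewhere. Let $G$ be the matrix whose column $(i,\phi)$ is $\phi/\sqrt d$, placed in the $i$th block of $\mathbb R^D=(\mathbb R^d)^t$. Set
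$$
\widetilde B=\begin{pmatrix}Z&-I\\ B&0\end{pmatrix}.
$$

The rows of $\widetilde B$ have too many nonzero entries for the required bound on $c^*$. We therefore replace each row by the vertices of a complete $q$-ary tree of depth $h$, with one new row for each vertex. The nonzero entries of the old row are moved to distinct leaves, which is possible since $q^h\ge N^{121}$. For each edge of each tree we add a column with entries $+1$ and $-1$ at its two endpoints. Call the resulting matrix $W$.

Write a coefficient vector for $W$ as $x=(b,v,f)$, where $b$, $v$ and $f$ belong to the two column blocks of $\widetilde B$ and to the edges. If $\Pi$ sums the coordinates within each tree, then
$$
\Pi Wx=\begin{pmatrix}Zb-v\\ Bb\end{pmatrix}. \tag{4.4}
$$
The matrix $\Sigma$ of Theorem 3 is obtained as in Proposition 2 from
$$
X_1x=\sqrt\alpha\,Gv,\qquad X_2x=\begin{pmatrix}Wx\\ \sqrt\eta\,x\end{pmatrix}. \tag{4.5}
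$$

**5. Discussion.** Theorem 1 is a worst-case statement over designs. The numerical constants in the lower bound are very large, and it does not predict how a selector behaves on a given data set. Four questions remain open.

5.1. *The range of the lower bound.* We do not know whether the factor $\ell^{-3}$ in (2.2) can be removed for bounded $c^*$. The requirement $s\ge\exp(C\log^2\kappa)$ comes from the girth of $B$, and we have not tried to weaken it.

5.2. *Large $R$ and $L$.* The dependence on $R$ and $L$ in (4.1) is not claimed to be sharp. In particular, Theorem 3 gives no bound on the expected model size when the risk is allowed to exceed $r^2$ by a factor of the order $1/c_*$. Corollary 1(i) covers such estimators only if their size is bounded for every response.

5.3. *Randomization.* With all $\omega_j=1$ and $\gamma=\infty$, our proofs give a nonrandomized estimator with $K=O(\kappa)$. For bounded $c^*$, this is optimal up to logarithms. We do not know whether $(\log c^*)/c_*$ can be attained without randomization.

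5.4. *Computation.* The size bound (3.3) is achieved by a convex program. Combining it with a risk free of $c_*$ uses the map $F$, for which we have no efficient algorithm.

## APPENDIX

We prove Theorem 2, Propositions 1, 2 and 3, Theorem 3, and finally Theorem 1 and Corollary 1. Except where noted, $c$ and $C$ denote positive absolute constants that may change from line to line.

PROOF OF THEOREM 2. (i) The function $\rho(|t|;\lambda_j)+t^2/(2\gamma)$ is convex. Hence the objective in (3.2) is convex, and strictly so if $\gamma<\infty$. Take two responses with difference $\Delta y$ and corresponding minimizers with difference $\Delta b$. Monotonicity of subgradients gives
$$
(\Delta y)'X\Delta b\ \ge\ \|X\Delta b\|^2-\|\Delta b\|^2/\gamma\ \ge\ \|X\Delta b\|^2/2 .
$$
This proves (i) and the uniqueness of the fit. It also gives
$$
\|\Delta y-X\Delta b\|\le\|\Delta y\|. \tag{A.1}
$$
The same statements hold when a column is removed from $X$.

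(ii) Let $S=\{j:\beta_j\neq0\}$ and $v=\widehat\beta-\beta$. As in Candès and Tao (2007), split $S^c$ into blocks $T_1,T_2,\dots$ of size $k=\lceil81\kappa s\rceil$, the last possibly smaller, in decreasing order of $|v_j|$. Since $s+k\le d^*$,
$$
\sqrt{c_*}\,\|v_{S\cup T_1}\|\le\|Xv\|+\sqrt{c^*}\sum_{i\ge2}\|v_{T_i}\|\le\|Xv\|+\sqrt{c^*/k}\,\|v_{S^c}\|_1 .
$$
Thus $\lambda\|v_S\|_1\le\tau\|Xv\|+\lambda\|v_{S^c}\|_1/9$.

Each penalty is $2\lambda$-Lipschitz and is at least $\lambda t-t^2/(2\gamma)$. Comparing the objective at $\widehat\beta$ and at $\beta$, we find
$$
\tfrac12\|Xv\|^2\le\tau\|Xv\|+\tfrac\lambda4\|v\|_1+2\lambda\|v_S\|_1-\lambda\|v_{S^c}\|_1+\tfrac14\|Xv\|^2 .
$$
Inserting the bound on $\|v_S\|_1$ gives $\|Xv\|^2+2\lambda\|v_{S^c}\|_1\le13\tau\|Xv\|$. Therefore
$$
\|Xv\|\le13\tau,\qquad \|v_{S^c}\|_1/\lambda\le22\tau^2/\lambda^2=22s/c_*. \tag{A.2}
$$

Let $e=y-X\widehat\beta$ and $A_1=\{j:|x_j'e|\ge\lambda\}$. For $j\in A_1$ we have $|x_j'(w-Xv)|\ge3\lambda/4$, while $\|w-Xv\|\le14\tau$. By (1.2), any subset of $A_1$ of size at most $d^*$ has size at most $c^*(14\tau)^2/(3\lambda/4)^2<349\kappa s$. Since $349\kappa s\le d^*-1$, it follows that
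$$
|A_1|\le349\kappa s. \tag{A.3}
$$

Now fix $j\notin S$. Let $e^{(j)}$ be the residual of (3.2) with column $j$ removed, and let $g_j=|x_j'e^{(j)}|$. Note that $g_j$ is independent of $\omega_j$.

If $\lambda_j>g_j$, the reduced solution extended by a zero satisfies the optimality conditions of the full problem, so $e=e^{(j)}$. In this case $\widehat\beta_j=0$: for $\gamma<\infty$ the minimizer is unique, and for $\gamma=\infty$ we have $|x_j'e|<\lambda_j$.

In all cases, the other coordinates of $\widehat\beta$ solve the reduced problem with response $y-x_j\widehat\beta_j$. Hence (A.1) gives $\|e-e^{(j)}\|\le|\widehat\beta_j|$. As $|x_j'e|\le\lambda_j$, we get $|\widehat\beta_j|\ge(g_j-\lambda_j)_+$.

Integrating (3.1) shows that for all real $x$,
$$
P\{\omega_j\le x\}\le\frac{I\{x\ge1\}}{2c^*}+\log(2c^*)\,E(x-\omega_j)_+ .
$$
We apply this conditionally with $x=g_j/\lambda$. With $\pi_j=P\{\lambda_j\le g_j\}$, we obtain
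$$
\pi_j\le\frac{P\{g_j\ge\lambda\}}{2c^*}+\log(2c^*)\frac{E|\widehat\beta_j|}{\lambda}
\le\frac{\pi_j+P\{j\in A_1\}}{2c^*}+\log(2c^*)\frac{E|\widehat\beta_j|}{\lambda}.
$$
Since $c^*\ge1$,
$$
P\{\widehat\beta_j\neq0\}\le\pi_j\le \frac{P\{j\in A_1\}}{c^*}+2\log(2c^*)\frac{E|\widehat\beta_j|}{\lambda}.
$$
Summing over $j\notin S$ and using (A.2) and (A.3) proves (3.3).

(iii) The vector $\widehat\beta^o$ satisfies the optimality conditions of the strictly convex program (3.2). $\square$

PROOF OF PROPOSITION 1. Define the seminorm $\|v\|_{(2s)}=\max_{|T|\le2s}\|P_Tv\|$. Let $r_0=C\sigma\sqrt{s\log(ep/s)}$. For a suitable $C$, a union bound over $\chi^2$ variables shows that $\mathcal E=\{v:\|v\|_{(2s)}\le r_0\}$ contains $\varepsilon$ with probability at least $1/2$.

Suppose $y_i\in\mu_i+\mathcal E$ with $\mu_i\in\mathcal C_s$ for $i=1,2$. Then
$$
\|\mu_1-\mu_2\|=\|\mu_1-\mu_2\|_{(2s)}\le\|y_1-y_2\|+2r_0. \tag{A.4}
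$$
Take a maximal $2r_0$-separated subset of $\mathcal C_s+\mathcal E$. For each of its points $y$, choose $F(y)\in\mathcal C_s$ with $y-F(y)\in\mathcal E$. By (A.4), $F$ is $2$-Lipschitz on this subset. By the theorem of Kirszbraun (1934), it extends to a $2$-Lipschitz map on $\mathbb R^n$.

Any $y_1\in\mu_0+\mathcal E$ is within $2r_0$ of a point $y_2$ of the subset. Hence, by (A.4),
$$
\|F(y_1)-\mu_0\|\le4r_0+\|F(y_2)-\mu_0\|\le8r_0 .
$$
It follows that
$$
\|F(\mu+\varepsilon)-\mu_0\|\le8r_0+2\theta+2\operatorname{dist}(\varepsilon,\mathcal E).
$$
The Gaussian isoperimetric inequality gives $P\{\operatorname{dist}(\varepsilon,\mathcal E)>\sigma x\}\le e^{-x^2/2}$. Both claims follow, the second with $x^2=2s\log(ep/s)\ge2\log p$. $\square$

PROOF OF PROPOSITION 2. Conditions (a) and (b) are unaffected by rescaling columns, so we assume $X_0'X_0=\Sigma$. Let $O$ be the partial isometry with $OX_0=X$ that vanishes on the orthogonal complement of the range of $X_0$. Define $\Gamma u=O(u',0')'$ for $u\in\mathbb R^D$. Then $\Gamma$ has operator norm at most $1$, and $\Gamma'X=X_1$.

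Let $|T|\le D/\alpha_0$. For $b$ supported in $T$, condition (b) gives $\Gamma'Xb=\Psi_TX_2b$, and $\|X_2b\|\le\|Xb\|$. Thus $\Gamma'P_T$ is $\Psi_T$ times a contraction, and
$$
\|\Gamma'P_T\|_F^2\le\alpha_0|T|. \tag{A.5}
$$
For larger $T$, (A.5) holds because $\|\Gamma\|_F^2\le D$.

Let $\widehat\mu(y)=X\widehat\beta$. Its mean $\bar\mu(\mu)=E\widehat\mu(\mu+\varepsilon)$ is smooth and $L$-Lipschitz. By Stein's formula,
$$
\mathrm{df}(\mu)\equiv\operatorname{trace}\{\Gamma'\nabla\bar\mu(\mu)\Gamma\}
=E\operatorname{trace}\{\Gamma'\nabla\widehat\mu(\mu+\varepsilon)\Gamma\}
=\sigma^{-2}E\,(\Gamma'\varepsilon)'\Gamma'\widehat\mu(\mu+\varepsilon).
$$
The last expression gives
$$
|\mathrm{df}(\mu_1)-\mathrm{df}(\mu_2)|\le L\sqrt D\,\|\mu_1-\mu_2\|/\sigma. \tag{A.6}
$$

For each seed and each $T$, the Lipschitz map $(I-P_T)\widehat\mu$ vanishes on $\{y:\widehat A=T\}$. Its derivative therefore vanishes almost everywhere on that set. Hence $\nabla\widehat\mu=P_{\widehat A}\nabla\widehat\mu$ almost everywhere. By (A.5) and the Cauchy–Schwarz inequality,
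$$
\mathrm{df}(\mu)\le E\big\{\|\Gamma'P_{\widehat A}\|_F\,\|(\nabla\widehat\mu)\Gamma\|_F\big\}\le L\big(D\alpha_0E|\widehat A|\big)^{1/2}.
$$
It remains to find $\mu\in\Theta_{s,\theta}$ with $\mathrm{df}(\mu)\ge D/4$.

Let $a=20r\sqrt{R/D}$ and $\Delta=a\delta\sqrt D=20\delta\sqrt R\,r$. By (4.2), $L\Delta\le\sqrt R\,r$. By (a), for each $u\in[-1,1]^D$ there is $\mu_u\in\mathcal C_s$ with
$$
\|\mu_u-a\Gamma u\|\le\Delta,\qquad\|\Gamma'\mu_u-au\|\le\Delta .
$$
By (1.4), $\|\bar\mu(\mu_u)-\mu_u\|\le\sqrt R\,r$. Thus $g(u)=\Gamma'\bar\mu(a\Gamma u)/a$ satisfies
$$
\|g(u)-u\|\le(L\Delta+\sqrt R\,r+\Delta)/a\le3\sqrt D/20 .
$$
Let the coordinates of $u$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density vanishes at $\pm1$ and has Fisher information $\pi^2$. Integration by parts gives
$$
E\,\mathrm{df}(a\Gamma u)=E\operatorname{div}g(u)\ge D-\pi\sqrt D\cdot3\sqrt D/20>D/2 .
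$$
Fix a point $u$ with $\mathrm{df}(a\Gamma u)\ge D/2$.

If $\theta^2\ge r^2/2$, then $\Delta^2\le800\delta^2R\theta^2\le\theta^2$. In this case $\mu=a\Gamma u$ belongs to $\Theta_{s,\theta}$ and has the required property.

Otherwise $r^2\le2\sigma^2s\log(ep/s)\le2\sigma^2D/\nu$, and (4.2) gives $\Delta\le\sigma\sqrt D/(4L)$. By (A.6), $\mathrm{df}(\mu_u)\ge D/4$, and we take $\mu=\mu_u$. $\square$

PROOF OF PROPOSITION 3. For each source and each type, create $N^{62}$ columns. Give each column $12$ independent labels $a_1,\dots,a_{12}$, uniform on the $N^9t$ rows. The column is $\sum_{k\le6}e_{a_k}-\sum_{k>6}e_{a_k}$, where the $e_a$ are the standard basis vectors. We show that three events each have probability greater than $2/3$ for large $N$, and then construct $B$ on their intersection.

*Step 1: expansion.* Suppose $k$ given columns have fewer than $4k$ distinct labels. Then at least $8k$ of their $12k$ draws repeat an earlier draw. For $k\le Nt$, the probability that this happens for some set of $k$ columns is at most
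$$
\Big\{\frac{eN^{63}t}{k}\,2^{12}\Big(\frac{12k}{N^9t}\Big)^8\Big\}^k\le(C/N^2)^k .
$$
Summing over $k$, with probability close to one every set of $k\le Nt$ columns has at least $4k$ distinct labels.

*Step 2: cancellation.* Fix $z_1,\dots,z_t$. Start with a fixed pool of $\lceil t/N\rceil$ rows and visit the sources in order. At source $i$, look for a column of type $z_i$ that meets two requirements. Its six negative labels must be distinct members of the current pool. Its six positive labels must be distinct rows that have never been in the pool. If there is such a column, choose the first one and replace its negative labels in the pool by its positive labels. Otherwise declare a failure at $i$.

The pool has constant size, and at most $7t$ rows ever enter it. Given the past, each candidate column is therefore suitable with probability at least $(N^{-10}/2)^6\,2^{-6}$, independently of the others. Source $i$ fails with conditional probability at most $\exp(-N^2/4^6)$. The probability that some sequence of types produces at least $t/N$ failures is thus at most
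$$
N^t\,2^t\exp(-tN/4^6),
$$
which is small.

A row meets a chosen column only when it enters or leaves the pool, hence at most twice. The sum of the chosen columns is the indicator of the final pool minus that of the initial pool. Its squared norm is at most $4t/N$.

*Step 3: deletion.* Form a bipartite multigraph by joining each column to its source and to its $12$ labels. We bound the expected number of cycles through exactly $k$ columns, where $k=1$ means a repeated label.

Consecutive columns on a cycle are linked through a source or through a coincidence of two labels. At least one link is of the second kind, and we take it to be the closing link. Different links involve different label draws, so the coincidences are independent. There are $N^{63}t$ choices for the first column. Each further column contributes at most $N^{63}$ choices through a source, or a factor $144N^{63}t/(N^9t)\le N^{63}$ in expectation through a label. The closing link contributes a factor at most $144/(N^9t)$. The expected count is therefore at most $(2N^{63})^k$. For $C_2$ large, the sum over $k\le2m+1$ is at most $t/N^2$.

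Next, a given column shares a label with at most $144N^{54}$ other columns on average. By Markov's inequality, the expected number of columns that share a label with more than $N^{120}$ others is at most $144t/N^3\le t/N^2$.

Delete all such columns, and delete one column from each cycle with $k\le2m+1$. With probability at least $1-2/N$, at most $t/N$ columns are deleted.

Fix an outcome in all three events, and let $B$ consist of the remaining columns. Then (i) holds, and the graph has no cycle of length at most $4m+2$. Discard the deleted columns from those chosen in Step 2. This loses at most $t/N$ further sources and changes the sum by a vector of squared norm at most $24t/N$. Since $(2+\sqrt{24})^2\le50$, (ii) follows.

*Step 4: inversion.* Let $|U|\le Nt$. By Step 1 and Hall's theorem, each $j\in U$ can be given a set $R_j$ of four of its labels so that the sets $R_j$ are disjoint. Define $(\Omega w)_j=\frac14\sum_{a\in R_j}B_{aj}w_a$ for $j\in U$. For $b$ supported in $U$,
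$$
\Omega Bb=(I+H)b,\qquad H_{jk}=\frac{I\{j\ne k\}}4\sum_{a\in R_j}B_{aj}B_{ak}.
$$
With $V=\sum_{i=0}^{m-1}(-H)^i$, we have $b=V\Omega Bb+(-H)^mb$. We therefore take
$$
\Lambda=YV\Omega,\qquad \Xi=Y(-H)^m,
$$
with $Y$ restricted to $U$ and the columns of $\Xi$ outside $U$ set to zero.

The vector $H^ie_k$ is a sum of terms $\pm4^{-i}e_{j_i}$, one for each walk
$$
k=j_0,\ a_1,\ j_1,\ \dots,\ a_i,\ j_i
$$
in which $j_l\ne j_{l-1}$ and $a_l\in R_{j_l}$ is a label of $j_{l-1}$. Each column $j$ has eight labels outside $R_j$, and each label lies in at most one of the sets. So there are at most $8^i$ such walks. They never backtrack, because $a_l$ and $a_{l+1}$ lie in disjoint sets.

Extend each walk by one step to the source of its last column. If two different walks from $k$ with $i\le m$ reached the same source, the graph would contain a cycle of length at most $4m+2$. Hence they reach different sources, and the corresponding columns of $Y$ are orthogonal. It follows that
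$$
\|YH^me_k\|^2\le8^m16^{-m}=1/N,\qquad\|YVe_k\|^2\le\sum_{i\ge0}2^{-i}=2 .
$$
Every column of $\Omega$ is zero or $\pm e_k/4$ for some $k$. This proves (iii). $\square$

PROOF OF THEOREM 3. Let $\psi=\log(eRL\ell)$. We use the construction of Section 4.4 with
$$
1/\zeta=\big\lceil(C_3RL^2\ell\psi)^{1/2}\big\rceil,
$$
where $C_3$ is a large absolute constant. The constants $c_0$ and $C_0$ are chosen after $C_3$.

*Parameters.* Since $q\ge\max(2,c^*/60)$, we have $h\le C\ell\le\zeta^{-2}$. Also $\alpha\le CC_3c_*RL^2\ell^2\psi$. Taking $c_0$ small gives $\alpha\le1$ and $N\ge N_0$. Taking $C_0$ large gives $t\ge s/(32h)\ge\exp(C_2m^2)$. The construction is therefore well defined, and
$$
1/N\le\eta\le\zeta^2 .
$$
Counting the columns of $\widetilde B$ and the tree edges gives $s\le p\le N^{132}t$. Thus $p\le\kappa^{C_0}s$ and $\log(ep/s)\le C\log\kappa$.

By the maximality of $d$,
$$
\kappa\le840\,q/\eta=840\,(q/\alpha)\,h/\zeta^2\le(6/\zeta)^{d+4}.
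$$
Hence $d\ge\log\kappa/\{5\log(6/\zeta)\}$. With $\nu$ as in (4.2), it follows that
$$
\frac Ds\ge\frac{c\log c^*}{\log(6/\zeta)},\qquad\nu\ge\frac{c}{\ell\log(6/\zeta)},\qquad \log(6/\zeta)\le(C+\log C_3)\psi, \tag{A.7}
$$
where $c$ and $C$ do not depend on $C_3$.

*Eigenvalues.* The entries of $W$ are at most $1$ in absolute value. It has at most $q+1$ nonzero entries in each row and at most $13$ in each column, so its squared operator norm is at most $13(q+1)$. The squared operator norm of $X_1$ is at most $\alpha$ times the number of directions, hence at most $q$.

The spectrum of $X_0'X_0$ thus lies in $[\eta,14(q+1)]\subset[14c_*,c^*]$, and its diagonal lies in $[1,14]$. After standardization, the spectrum lies in $[c_*,c^*]$.

*Condition* (a). Given $u=(u_1,\dots,u_t)\in[-1,1]^D$, choose types $(\xi_i,\phi_i)$ with $\|u_i-\xi_i\phi_i\|_\infty\le\zeta$. Take $b$ from Proposition 3(ii) and let $v=Zb$. The $i$th block of $\sqrt d\,Gv$ equals $\xi_i\phi_i$, except for at most $2t/N$ sources where it is zero. Thus
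$$
\|\sqrt d\,Gv-u\|^2\le\zeta^2D+2D/N\le3\zeta^2D .
$$

The vectors $b$ and $v$ place nonzero amounts, of size at most $1$, on at most $14t$ leaves in all and on at most two leaves of each tree. Choose the edge coefficients $f$ so as to carry each amount to the root of its tree. This uses at most $14ht$ edges, each with a coefficient of size at most $2$. For $x=(b,v,f)$ we then have
$$
\|x\|_0\le16ht\le s,\qquad \|x\|^2\le58ht .
$$
Since $Wx$ vanishes off the roots, (4.4) gives $\|Wx\|^2=\|Bb\|^2\le50\eta t$. Hence $\|X_2x\|^2\le108\eta ht=108\alpha\zeta^2t$. The vector $\sqrt{d/\alpha}\,x$ verifies (a) with $\delta=11\zeta$.

*Condition* (b). Let $\alpha_0=14\alpha$. Since $d\le q/\alpha\le\kappa$ and $1/\alpha\le\kappa$, we have $D/\alpha_0\le Nt$. Let $|T|\le D/\alpha_0$, and let $U$ be the set of columns of $B$ that belong to $T$. The matrix $Y=GZ$ satisfies the hypothesis of Proposition 3(iii). For $x=(b,v,f)$ supported in $T$,
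$$
Gv=Yb-G(Zb-v)=\Lambda Bb-G(Zb-v)+\eta^{-1/2}\,\Xi\,(\sqrt\eta\,b).
$$
By (4.4), the right-hand side is a linear combination of the entries of $X_2x$. Each entry is multiplied by zero or by a column of $\Lambda$, $-G$ or $\eta^{-1/2}\Xi$, and all these columns have norm at most $1$.

All entries of $X_2x$ vanish outside a set of at most $14|T|$ coordinates that depends only on $T$. Keeping only those coordinates gives a matrix $\Psi_T$ with $\|\Psi_T\|_F^2\le14\alpha|T|$.

*Conclusion.* By (A.7), $\delta^2RL^2/\nu\le C(C+\log C_3)/C_3$. So (4.2) holds once $C_3$ is large enough. With $C_3$ now fixed, Proposition 2 and (A.7) yield
$$
\sup_{\mu\in\Theta_{s,\theta}}E|\widehat A|\ge\frac{D}{224\,\alpha L^2}\ge\frac{c\,s\log c^*}{c_*RL^4\ell^2\psi^2},
$$
which is (4.1). $\square$

PROOF OF THEOREM 1. For the upper bound, apply (3.2) to $F(y)$ with $\gamma=\infty$ and $\tau=C_1r$. By Proposition 1 and Theorem 2(i), this estimator is $2$-stable.

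Let $\mu\in\Theta_{s,\theta}$, and let $\mu_0$ be a nearest point to $\mu$ in $\mathcal C_s$. By Theorem 2(ii), the fit of (3.2) at the response $\mu_0$ is within $13\tau$ of $\mu_0$. Since that fit is $1$-Lipschitz in the response,
$$
\|X\widehat\beta-\mu\|\le\|F(y)-\mu_0\|+13\tau+\theta .
$$
This gives (1.4) with an absolute constant $R$.

On the event $\|F(y)-\mu_0\|\le\tau$, Theorem 2(ii) applies with $w=F(y)-\mu_0$ and $\varepsilon=0$. The complement of this event has probability at most $1/p$. Hence
$$
E|\widehat A|\le s+\{350+44\log(2c^*)\}s/c_*+1,
$$
which proves the upper bound in (2.2).

For the lower bound, note that $M\le C(L,R)\ell^3$ and $\ell\le1+\log(1/c_*)$. Thus $c_*M\le c_0$ when $c_*\le c(L,R)$. Theorem 3 then gives the lower bound for every $\theta\ge0$. $\square$

PROOF OF COROLLARY 1. Here the constants may depend on $L$ and $K$.

(i) Take the design of Theorem 3 with $R=9L^2$, and let $\sigma=1$. Suppose the bias is at most $B_0<\infty$. Then for $\mu\in\Theta_{s,\theta}$,
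$$
\|X\widehat\beta-\mu\|\le B_0+(L+1)\theta+L\|\varepsilon\| .
$$
So (1.4) holds for all sufficiently large $\theta$. Since $M\le C\log^3(1/c_*)$, the bound (4.1) contradicts the assumed size when $c$ is small.

(ii) Take the design of Theorem 3 with $R=c/\{c_*\log^4(1/c_*)\}$, which is at least $1$ for small $c_*$. For $c\le1$ we have $c_*M\le Cc$, with $C$ independent of $c$. For $c$ small, Theorem 3 applies and the right-hand side of (4.1) exceeds $Ks$. An $L$-stable estimator satisfying (1.5) must therefore violate (1.4). $\square$
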